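# When Does an Activation Function Waste Neurons?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks with one hidden layer whose weights and thresholds do not depend on the target function. We ask when such a network can approximate a Sobolev class in $L^2$ with asymptotically no more neurons than the dimension of the best linear space. In one variable, splines do so. We show that in two or more variables polyharmonic splines, and ReLU$^k$ networks on the sphere, need a fixed proportion of extra neurons, wherever these are placed. More generally, a periodic radial basis function with decreasing Fourier coefficients avoids this loss if and only if the coefficients are rapidly varying. Among periodic activation functions of one variable with integer weights, only sinusoids avoid it.

## 1 INTRODUCTION

Mhaskar and Micchelli [17] estimated how many neurons with a given activation function suffice to approximate a smoothness class. Their hidden layer serves the whole class, and only the output coefficients depend on the target. They observed that $\sin x$ gives the optimal order, and that their estimates improve with the smoothness of the activation function. Since then, the optimal order has been obtained for smooth sigmoidal functions [7, 13, 16], for truncated powers [14], and for kernels of finite smoothness [18]. Thus the order of approximation no longer separates these choices.

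There is a finer test. In $L^2$, a sine network uses exactly as many neurons as the dimension of the best linear space. *Which other activation functions match it up to a factor $1+o(1)$, and is smoothness necessary for this?* In one variable it is not, since spline spaces attain the $n$-widths of Sobolev classes [6, 15].

In this paper, we show that the answer changes as soon as there are two input variables. We give a necessary and sufficient condition in each of the two cases singled out in [17], assuming in the radial basis case that the Fourier coefficients decrease. The main step is a lower bound, strictly above the $n$-width, which holds for every placement of the neurons. To our knowledge, no such bound was available for kernels of arbitrary finite smoothness. It comes from the curvature of the sphere that bounds the optimal set of frequencies.

Section 2 contains the notation and the known facts. The main theorem is proved in Section 3. In Section 4, we apply it to standard kernels, to recovery from function values, and to ReLU$^k$ networks. Periodic activation functions of one variable are treated in Section 5, and Section 6 records what remains open.

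## 2 ASYMPTOTICALLY OPTIMAL ACTIVATION FUNCTIONS

Let $s$ be the number of input variables and let $r>0$. Functions are $2\pi$-periodic in each variable, and $\|\cdot\|$ is the $L^2$ norm for the normalized measure. We allow complex scalars; for real neurons this does not change the errors below. We write $e_m(x)=e^{im\cdot x}$ and $\langle m\rangle=\max(1,|m|)$, where $|m|$ is the Euclidean norm. The target class is

$$W_r^s:=\Big\{f:\ \sum_{m\in\mathbf Z^s}\langle m\rangle^{2r}|\hat f(m)|^2\le1\Big\}.$$

For a finite dimensional space $V$, duality gives

$$(2.1)\qquad E(V):=\sup_{f\in W_r^s}\inf_{P\in V}\|f-P\|=\sup_{g\perp V,\ \|g\|=1}\Big(\sum_m\langle m\rangle^{-2r}|\hat g(m)|^2\Big)^{1/2}.$$

Hence $E(V)\le R^{-r}$ if and only if

$$(2.2)\qquad Q_R(g):=\sum_m\Big(1-\frac{R^{2r}}{\langle m\rangle^{2r}}\Big)|\hat g(m)|^2\ge0\qquad\text{for all }g\perp V.$$

For $R>1$, let $\mathbb H_R$ be the span of the $e_m$ with $|m|<R$. Its dimension $N(R)$ is asymptotic to $\kappa_sR^s$, where $\kappa_s$ is the volume of the unit ball. Since $Q_R$ is negative definite on $\mathbb H_R$, (2.2) forces $\dim V\ge N(R)$. The choice $V=\mathbb H_R$ gives equality.

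We consider two kinds of neurons, as in [17]. In the *radial basis case* they are the translates $\phi(x-y)$ of a function $\phi\in L^2$ of $s$ variables. In the *neural network case* they are the functions $\phi(w\cdot x+\vartheta)$, where $w\in\mathbf Z^s$, $\vartheta\in\mathbf R$, and $\phi$ is a real, continuous, periodic function of one variable. In either case, let $n_\phi(R)$ be the least number of neurons, possibly infinite, whose span satisfies $E(V)\le R^{-r}$. We put

$$(2.3)\qquad \underline\rho(\phi):=\liminf_{R\to\infty}\frac{n_\phi(R)}{N(R)},\qquad \overline\rho(\phi):=\limsup_{R\to\infty}\frac{n_\phi(R)}{N(R)},$$

and call $\phi$ *asymptotically optimal* if $\overline\rho(\phi)=1$. Equivalently, $n$ neurons achieve the error $(1+o(1))d_n$, where $d_n\sim(n/\kappa_s)^{-r/s}$ is the Kolmogorov width of $W_r^s$.

In the radial basis case, let $V_\phi(X)$ be the span of the translates with centers in a finite set $X$. Then

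$$(2.4)\qquad g\perp V_\phi(X)\iff h:=\sum_m\hat g(m)\overline{\hat\phi(m)}\,e_m\ \text{ vanishes on }X.$$

This gives an exact form of the principle that a smoother activation function is better.

PROPOSITION 2.1. *Suppose that no Fourier coefficient of $\phi$ or $\psi$ vanishes, and that $|\hat\psi(m)/\hat\phi(m)|$ is a nonincreasing function of $|m|$. Then $E(V_\psi(X))\le E(V_\phi(X))$ for every finite set $X$.*

*Proof.* Define $R$ by $E(V_\phi(X))=R^{-r}$. Choose $\gamma>0$ so that $|\hat\psi/\hat\phi|^2\ge\gamma$ where $\langle m\rangle<R$, and $|\hat\psi/\hat\phi|^2\le\gamma$ elsewhere. If $g\perp V_\psi(X)$, the function $g'$ with coefficients $\hat g\,\overline{\hat\psi/\hat\phi}$ is orthogonal to $V_\phi(X)$. Termwise comparison gives $\gamma Q_R(g)\ge Q_R(g')\ge0$. ∎

In one variable, very little smoothness is needed. Take $s=r=1$ and $\hat\phi(m)=\langle m\rangle^{-1}$. If $h$ vanishes at $n$ equally spaced points, Wirtinger's inequality gives $\|h'\|\ge(n/2)\|h\|$. By (2.2) and (2.4), $n_\phi(R)\le\lceil2R\rceil\le N(R)+1$.

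In several variables, the bound $n_\phi(R)\ge N(R)$ is the periodic analogue of Landau's density condition [12]. In the other direction, we use a theorem of Chkifa, Dolbeault, Krieg and Ullrich, which extends the sparsification theorem of Batson, Spielman and Srivastava [2]. We state the case we need.

THEOREM 2.2 ([4, Theorem 3]). *Let $\Lambda\subset\mathbf Z^s$ be finite, let $(\gamma_m)_{m\notin\Lambda}$ be a square summable family of nonzero numbers, and let $n\ge|\Lambda|$. There are points $x_1,\dots,x_n$ and positive weights $\alpha_j$ such that the seminorm $\|h\|_*=(\sum_j\alpha_j|h(x_j)|^2)^{1/2}$ satisfies, for all square summable $z$,*

$$\Big\|\sum_{m\in\Lambda}z_me_m\Big\|_*\ge\Big(1-\sqrt{|\Lambda|/n}\Big)\Big(\sum_{m\in\Lambda}|z_m|^2\Big)^{1/2},$$

$$\Big\|\sum_{m\notin\Lambda}\gamma_mz_me_m\Big\|_*\le\big(\|\gamma\|_{\ell^\infty}+n^{-1/2}\|\gamma\|_{\ell^2}\big)\Big(\sum_{m\notin\Lambda}|z_m|^2\Big)^{1/2}.$$

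From now on, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $s$ unless we say otherwise.

## 3 A CONVERSE THEOREM

In this section, we treat the radial basis case. Our main theorem is the following.

THEOREM 3.1. *Let $s\ge2$, $r>0$ and $\phi\in L^2$. Suppose that $|\hat\phi(m)|$ lies between two positive constant multiples of $\Phi(\langle m\rangle)$, where $\Phi:[1,\infty)\to(0,\infty)$ is nonincreasing. Then $\phi$ is asymptotically optimal if and only if $\Phi$ is rapidly varying, that is,*

$$(3.1)\qquad \lim_{u\to\infty}\frac{\Phi(\lambda u)}{\Phi(u)}=0\qquad\text{for every }\lambda>1.$$

Condition (3.1) does not involve $r$. It implies that $\phi$ is infinitely differentiable, but it can fail even for entire functions. An example is given by $\Phi(u)=\exp(-4^j)$ for $2^j\le u<2^{j+1}$.

Sufficiency is a short consequence of Theorem 2.2. Necessity follows from the next estimate, which assumes no monotonicity and involves the coefficients of $\phi$ in one annulus only.

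THEOREM 3.2. *Let $s\ge2$, $0<a\le1/2$, $K\ge1$ and $R\ge R_0(s,a,K)$. Suppose that $\phi\in L^2$ satisfies*

$$(3.2)\qquad |\hat\phi(m)|^2\le K|\hat\phi(m')|^2\quad\text{whenever}\quad(1-a)R\le|m|<R\le|m'|<(1+a)R.$$

*Then, for every $r>0$,*

$$(3.3)\qquad n_\phi(R)\ge(1+c\,a^2K^{-4})\,N(R).$$

The idea of the proof is as follows. If there are few centers, then many trigonometric polynomials of degree barely above $R$ vanish on them. Within the annulus, (2.2) confines the coefficients of these polynomials to a thin shell about the sphere $|m|=R$. We shift their spectra so that the shells pass through one frequency inside the ball, and add. The coefficients add up at that frequency. Outside the ball the shells hardly overlap, because they are curved, and the sum violates (2.2).

This superposition resembles Bourgain's bush argument [3]. Curvature and translation of the spectrum have also been used to rule out bases of exponentials; see [9] and [11], respectively.

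We call a linear space of trigonometric polynomials an *ideal* if it is closed under multiplication by every $e_m$. For a given $R$, we write $t(m):=|m|/R-1$.

LEMMA 3.3. *For each $s\ge2$ there is $c_1>0$ with the following property. Let $0<a\le1/2$, $K\ge1$, $\delta=c_1a^2K^{-4}$ and $R\ge5\sqrt s/\delta$. Let $I$ be an ideal such that $I\cap\mathbb H_R=\{0\}$ and*

$$(3.4)\qquad \sum_{-a\le t(m)<0}|t(m)|\,|\hat h(m)|^2\le K\sum_{t(m)\ge0}t(m)|\hat h(m)|^2,\qquad h\in I\cap\mathbb H_{(1+a)R}.$$

*Then $I\cap\mathbb H_{(1+\delta)R}$ has codimension at least $(1+\delta/2)N(R)$ in $\mathbb H_{(1+\delta)R}$.*

*Proof.* Put $b=a/40$ and write $\delta=\eta b^2$, where we may assume $\eta\le1$. We show that failure of the conclusion implies $\eta\ge cK^{-4}$, with $c$ independent of $c_1$. This is a contradiction when $c_1$ is small.

The number $N(u)$ lies between $\kappa_s(u-\sqrt s)^s$ and $\kappa_s(u+\sqrt s)^s$ for $u\ge R$. Therefore $N((1+\delta)R)\ge(1+\delta/2)^sN(R)\ge(1+\delta)N(R)$. If the conclusion fails, the space $\mathcal L:=I\cap\mathbb H_{(1+\delta)R}$ satisfies

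$$(3.5)\qquad \dim\mathcal L\ge\delta N(R)/2\ge c\,\delta R^s.$$

*Step 1: polynomials concentrated near the sphere.* Let $A=\{m:|t(m)|<\delta\}$. The map $h\mapsto\hat h|_A$ is injective on $\mathcal L$, since its kernel lies in $I\cap\mathbb H_R$. Let $P$ be the orthogonal projection of $\ell^2(A)$ onto its range. For $m\in A$, let $h_m\in\mathcal L$ be the polynomial whose coefficients on $A$ form the $m$-th column of $P$. Then

$$p_m:=\hat h_m(m)=\sum_{j\in A}|\hat h_m(j)|^2\ge0,\qquad\sum_{m\in A}p_m=\dim\mathcal L.$$

For $h=h_m$, the right side of (3.4) is at most $K\delta p_m$. With $v(j):=\max(1,|t(j)|/\delta)$, we obtain

$$(3.6)\qquad \sum_{t(j)\ge-a}v(j)|\hat h_m(j)|^2\le(1+K)p_m\le2Kp_m.$$

*Step 2: superposition.* The set $A/R$ is covered by $Cb^{1-s}$ balls of radius $b$ centered on the unit sphere. By (3.5), there is a unit vector $\omega$ for which $G:=\{m\in A:|m/R-\omega|\le b\}$ satisfies

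$$(3.7)\qquad S:=\sum_{m\in G}p_m\ge c\,\delta b^{s-1}R^s.$$

Choose $m^*\in\mathbf Z^s$ with $|m^*/R-(1-4b)\omega|\le b$. Then $-5b\le t(m^*)\le-3b$. For $m\in G$, the vector $z_m:=(m-m^*)/R$ is within $2b$ of $4b\omega$, so that

$$(3.8)\qquad |z_m|\le6b,\qquad z_m\cdot\omega\ge2b.$$

Define $h:=\sum_{m\in G}e_{m^*-m}h_m\in I$. Its coefficients are

$$(3.9)\qquad \hat h(m^*+q)=\sum_{m\in G}\hat h_m(m+q),\qquad q\in\mathbf Z^s.$$

In particular, $\hat h(m^*)=S$. The spectrum of $h$ lies in $\{t<7b\}$, so (3.4) applies to $h$.

Let $\mathcal Q$ be the set of $q$ with $t(m^*+q)\ge0$ and $\hat h(m^*+q)\ne0$. We claim that

$$(3.10)\qquad |t(m+q)|\le a\quad\text{and}\quad|q|>R/8,\qquad q\in\mathcal Q,\ m\in G.$$

The first inequality follows from (3.8), since $13b\le a$. For the second, suppose that $|q|\le R/8$, and put $\nu=(m^*+q)/R$. Then $|\nu|\ge1$ and $|\nu-\omega|\le5b+1/8\le1/4$. By (3.8), $\nu\cdot z_m\ge b/2$ for every $m\in G$. Hence

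$$|m+q|^2/R^2=|\nu+z_m|^2\ge1+b\ge(1+\delta)^2.$$

Every term of (3.9) then vanishes, contrary to $q\in\mathcal Q$.

*Step 3: curvature.* We next show that

$$(3.11)\qquad \Gamma(q):=\sum_{m\in G}\frac1{v(m+q)}\le C\sqrt\eta\,\delta b^{s-1}R^s,\qquad q\in\mathcal Q.$$

For $T\ge1$, let $G_T=\{m\in G:v(m+q)\le T\}$. If $m\in G_T$ and $\xi=m/R$, then (3.10) gives

$$\big||\xi|^2-1\big|\le3\delta,\qquad\big||\xi+q/R|^2-1\big|\le3T\delta.$$

Put $u=q/|q|$ and $\tau=-|q|/(2R)$. Subtracting and using $|q|>R/8$, we find $|\xi\cdot u-\tau|\le24T\delta$.

The cubes of side $1/R$ centered at these points $\xi$ have disjoint interiors. Write a point of such a cube in polar form $\varrho\theta$, with $|\theta|=1$. Since $\sqrt s/R\le\delta$,

$$(3.12)\qquad |\varrho-1|\le2\delta,\qquad|\theta-\omega|\le2b,\qquad|\theta\cdot u-\tau|\le27T\delta.$$

Take orthonormal coordinates in which $u$ is the first basis vector and $\omega$ lies in the span of the first two. Write

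$$\theta=\big(\sqrt{1-|y|^2}\cos\alpha,\ \sqrt{1-|y|^2}\sin\alpha,\ y\big),\qquad y\in\mathbf R^{s-2},$$

where $y$ is absent if $s=2$. The surface measure is $d\alpha\,dy$. By (3.12), $|y|\le2b$, and for fixed $y$ the value $\cos\alpha$ lies in an interval of length $CT\delta$. The corresponding set of angles has measure at most $C\sqrt{T\delta}$. Comparing volumes, we get

$$|G_T|\le CR^s\,\delta\,b^{s-2}\sqrt{T\delta}=C\sqrt{T\eta}\,\delta b^{s-1}R^s.$$

Since $\Gamma(q)=\int_1^\infty|G_T|\,T^{-2}dT$, this proves (3.11).

*Step 4: conclusion.* We apply (3.4) to $h$, keeping only the term $m^*$ on the left, and use the Cauchy–Schwarz inequality in (3.9):

$$3bS^2\le7bK\sum_{q\in\mathcal Q}|\hat h(m^*+q)|^2\le7bK\sum_{q\in\mathcal Q}\Gamma(q)\sum_{m\in G}v(m+q)|\hat h_m(m+q)|^2.$$

By (3.6), (3.10) and (3.11), the last expression is at most $CbK^2S\sqrt\eta\,\delta b^{s-1}R^s$. Comparison with (3.7) gives $K^2\sqrt\eta\ge c$. ∎

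*Proof of Theorem 3.2.* Take $R_0=5\sqrt s/\delta$, with $\delta$ as in the lemma. Suppose that $E(V_\phi(X))\le R^{-r}$, and let $I$ be the ideal of trigonometric polynomials vanishing on $X$. By (2.2), no $e_m$ with $|m|<R$ is orthogonal to $V_\phi(X)$. Thus $\hat\phi(m)\ne0$ for $|m|<R$, and by (3.2) also for $|m|<(1+a)R$.

It follows that every $h\in I\cap\mathbb H_{(1+a)R}$ arises as in (2.4) from some $g\perp V_\phi(X)$ with the same spectrum. Since $Q_R(g)\ge0$, we have $I\cap\mathbb H_R=\{0\}$. We now discard from $Q_R(g)$ the nonpositive terms with $t(m)<-a$, and use the inequality $1-(1+t)^{-2r}\le2rt$, valid for $t>-1$. This yields

$$\sum_{-a\le t(m)<a}t(m)\,\frac{|\hat h(m)|^2}{|\hat\phi(m)|^2}\ge0.$$

Multiplying by the maximum of $|\hat\phi(m)|^2$ over $-a\le t(m)<0$ and using (3.2), we obtain (3.4). The codimension in Lemma 3.3 is at most $|X|$, and (3.3) follows. ∎

*Proof of Theorem 3.1.* Here the constants may also depend on $\phi$, $\Phi$ and $r$. If (3.1) fails, there are $\lambda>1$ and $u_j\to\infty$ with $\Phi(\lambda u_j)\ge c\,\Phi(u_j)$. Choose $0<a\le1/2$ with $(1+a)/(1-a)\le\lambda$. Then (3.2) holds for $R=u_j/(1-a)$, with $K$ independent of $j$. Theorem 3.2 gives $\overline\rho(\phi)>1$.

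Conversely, assume (3.1), and put $p=\max(r,s)$. We have $\Phi(2u)\le2^{-p}\Phi(u)$ for large $u$. Since $\Phi$ is monotone, this gives

$$(3.13)\qquad \Phi(u')\le C(u/u')^p\,\Phi(u),\qquad1\le u\le u'.$$

Fix $\lambda>1$. Let $X$ be the set of points given by Theorem 2.2 for

$$\Lambda=\{m:|m|<\lambda R\},\qquad\gamma_m=\overline{\hat\phi(m)},\qquad n=\lceil\lambda^2N(\lambda R)\rceil.$$

By (3.13), $\|\gamma\|_{\ell^\infty}+n^{-1/2}\|\gamma\|_{\ell^2}\le C\Phi(\lambda R)$.

Let $g\perp V_\phi(X)$, and let $h$ be as in (2.4). Split $g=g_1+g_2$ and $h=h_1+h_2$ into the parts with frequencies inside and outside $\Lambda$. Since $h_1=-h_2$ on $X$,

$$(1-1/\lambda)\|h_1\|\le\|h_1\|_*=\|h_2\|_*\le C\Phi(\lambda R)\|g_2\|.$$

For $|m|<R$, (3.13) also gives $(R/\langle m\rangle)^r|\hat g(m)|\le C|\hat h(m)|/\Phi(R)$. Therefore

$$(3.14)\qquad Q_R(g)\ge\Big(1-\lambda^{-2r}-\frac{C}{(1-1/\lambda)^2}\,\frac{\Phi(\lambda R)^2}{\Phi(R)^2}\Big)\|g_2\|^2.$$

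By (3.1), the right side is nonnegative for large $R$. Hence $\overline\rho(\phi)\le\lambda^{s+2}$, and we let $\lambda\to1$. ∎

## 4 APPLICATIONS

Table 1 lists the consequences for some familiar functions. Periodization means summation over all shifts by $2\pi\mathbf Z^s$, as in [17].

Table 1: Neurons needed relative to the optimal dimension, $s\ge2$

| Function | Ratio | Remarks |
|---|---|---|
| $\exp(-\lvert x\rvert^2/2)$, periodized | $\overline\rho=1$ | $\Phi(u)=e^{-u^2/2}$ |
| $(1+\lvert x\rvert^2)^{-(s+1)/2}$, periodized | $\overline\rho=1$ | $\Phi(u)=e^{-u}$ |
| Polyharmonic spline of order $\beta$ | $\underline\rho\ge1+c\beta^{-2}$ | Corollary 4.1 |
| $x_+^k$, on the sphere | $\underline\rho\ge1+c(k+1)^{-2}$ | Theorem 4.3 |
| $\sin x$ | $n_\phi(R)=N(R)$ | Theorem 5.1 |
| Periodic, not a sinusoid | $\underline\rho>1$ | Theorem 5.1 |

The first two entries cannot be achieved on a product grid. On a grid of $M^s$ points, the frequencies $m$ and $m+(M,0,\dots,0)$ are indistinguishable. By (2.2) and (2.4), this forces $M\ge2R-1$, so the limiting ratio is at least $2^s/\kappa_s$.

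Let $\phi_\beta$ be the periodic polyharmonic spline defined by $\hat\phi_\beta(m)=\langle m\rangle^{-\beta}$, $\beta>s/2$.

COROLLARY 4.1. *Let $s\ge2$. Then $\underline\rho(\phi_\beta)\ge1+c\beta^{-2}$ for all $r>0$ and $\beta>s/2$. For fixed $r$, we have $\overline\rho(\phi_\beta)\le1+\mathcal O(\beta^{-1}\log\beta)$ as $\beta\to\infty$.*

*Proof.* Condition (3.2) holds with $a=1/(2\beta)$ and $K=9$, because $((1+a)/(1-a))^{1/a}\le9$. This gives the lower bound. For $\beta\ge\max(r,s)$, the constant in (3.13) is $1$, so the constant in (3.14) depends only on $s$. With $\lambda=\beta^{2/\beta}$ and $\beta$ large, the factor in (3.14) is at least $\beta^{-1}-C\beta^{-2}>0$. Hence $\overline\rho(\phi_\beta)\le\beta^{2(s+2)/\beta}$. ∎

For $r>s/2$, let $g_n$ be the least worst case $L^2$ error with which the functions in $W_r^s$ can be recovered from their values at $n$ points. It is well known that $g_n$ and $d_n$ have the same order; see [5] for a general theorem. A gap in order occurs for certain spaces of borderline smoothness [8]. In several variables, we obtain a gap in the constant for every smoothness.

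COROLLARY 4.2. *If $s\ge2$ and $r>s/2$, then*

$$\liminf_{n\to\infty}\frac{g_n}{d_n}\ge(1+cr^{-2})^{r/s}>1.$$

*Proof.* A method using the points $X$ cannot distinguish $h$ from $-h$ if $h$ vanishes on $X$. Its error is therefore at least $\sup\{\|h\|:h\in W_r^s,\ h|_X=0\}$. By (2.1) and (2.4), this supremum equals $E(V_{\phi_r}(X))$. Thus $n\ge n_{\phi_r}(R)$ whenever $R^{-r}>g_n$, and Corollary 4.1 applies. ∎

Lemma 3.3 also applies outside the periodic setting. Consider the neurons $(w\cdot x)_+^k$, where $k\ge0$ is an integer and $w,x$ lie on the unit sphere $\mathbb S^s\subset\mathbf R^{s+1}$. The part of such a neuron with parity $(-1)^k$ is a polynomial of degree $k$, so we take targets of parity $(-1)^{k+1}$.

Let $f_\ell$ be the component of $f$ in the spherical harmonics of degree $\ell$, and let $\mu_\ell^2=1+\ell(\ell+s-1)$ be the corresponding eigenvalue of $1-\Delta$. The target class consists of the functions of parity $(-1)^{k+1}$ with $\sum\mu_\ell^{2r}\|f_\ell\|^2\le1$. As in Section 2, the least dimension giving accuracy $R^{-r}$ is the dimension $N^\circ(R)$ of the harmonics of this parity with $\mu_\ell<R$. It satisfies

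$$(4.1)\qquad N^\circ(R)\sim\tfrac12(2\pi)^{-s}|\mathbb S^s|\,\kappa_sR^s.$$

THEOREM 4.3. *Let $s\ge2$, $k\ge0$ and $r>0$. Let $n(R)$ be the least number of neurons $(w_j\cdot x)_+^k$ whose span approximates this class within $R^{-r}$ in $L^2(\mathbb S^s)$. Then*

$$\liminf_{R\to\infty}\frac{n(R)}{N^\circ(R)}\ge1+\frac c{(k+1)^2}.$$

*Proof.* We need only consider those $R$ for which $n(R)$ is finite. The operator $Tg(w)=\int(w\cdot x)_+^kg(x)\,dx$ multiplies the harmonics of degree $\ell$ by a number $\gamma_\ell$. For $\ell\equiv k+1\pmod 2$, the Funk–Hecke formula gives (see [1, Appendix D])

$$(4.2)\qquad \gamma_\ell\ne0,\qquad\frac{\gamma_{\ell+2}}{\gamma_\ell}=\frac{k-\ell}{k+\ell+s+1}.$$

We restrict $\ell$ to this parity and put $p=k+s$. By (4.2), consecutive terms of the sequence $\mu_\ell^{2p}\gamma_\ell^2$ have ratio $1+2(s-1)/\ell+\mathcal O(\ell^{-2})$. So this sequence eventually increases, and tends to infinity.

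Let $h\in C^{p+1}(\mathbb S^s)$ have parity $(-1)^{k+1}$ and vanish at every $w_j$. Then $g=T^{-1}h$ belongs to $L^2$ and is orthogonal to all the neurons. The analogue of (2.2), together with $1-y^{-r}\le r(y-1)$, gives

$$\sum_\ell(\mu_\ell^2-R^2)\,\gamma_\ell^{-2}\|h_\ell\|^2\ge0.$$

For large $R$, every value of $\mu_\ell^{2p}\gamma_\ell^2$ with $\mu_\ell<R$ is below every value with $\mu_\ell\ge R$. Comparing termwise as in Proposition 2.1, we get

$$(4.3)\qquad \sum_\ell\mu_\ell^{2p+2}\|h_\ell\|^2\ge R^2\sum_\ell\mu_\ell^{2p}\|h_\ell\|^2.$$

Both sums are integrals of quadratic expressions in the derivatives of $h$ of order at most $p+1$. Hence (4.3) also holds for any $h\in C^{p+1}$ which is supported in an open hemisphere and vanishes at all the points $\pm w_j$: we apply it to $h(x)+(-1)^{k+1}h(-x)$.

Fix a large number $L$. Map the cube $[-\pi,\pi]^s$ into the sphere by $y\mapsto\exp_o((L+1)y/R)$, where $\exp_o$ is the exponential map at a point $o$. As $R\to\infty$, the image has area $(1+o(1))(2\pi(L+1)/R)^s$. Averaging over rotations and using (4.1), we can position this chart so that the preimage $X$ of $\{\pm w_j\}$ satisfies

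$$(4.4)\qquad |X|\le(1+o(1))\,\kappa_s(L+1)^s\,n(R)/N^\circ(R).$$

Let $I$ be the ideal of trigonometric polynomials which vanish on $X$, and whose derivatives of orders $0,\dots,p+1$ vanish on the boundary of the cube. The boundary conditions say that $s(p+2)$ trigonometric polynomials in $s-1$ variables are zero. Thus $I\cap\mathbb H_{2L}$ is defined by at most $|X|+s(p+2)(4L+1)^{s-1}$ linear conditions.

Each $h\in I\cap\mathbb H_{2L}$, carried to the sphere and extended by zero, satisfies (4.3). In the coordinates $y$, the coefficients of $((L+1)/R)^2(1-\Delta)$ converge with all derivatives to those of the negative Euclidean Laplacian. The rescaled area element converges to $dy$. Since $\mathbb H_{2L}$ is a fixed finite dimensional space, we have, uniformly in $h$ and $X$,

$$\sum_m|m|^{2p}\big(|m|^2-(L+1)^2\big)|\hat h(m)|^2\ge-o(1)\|h\|^2.$$

As $h$ has a zero, $|\hat h(0)|\le\sum_{m\ne0}|\hat h(m)|$, and so $\|h\|^2\le N(2L)\sum|m|^{2p}|\hat h(m)|^2$. Consequently, for large $R$,

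$$\sum_m|m|^{2p}\big(|m|^2-L^2\big)|\hat h(m)|^2\ge0,\qquad h\in I\cap\mathbb H_{2L}.$$

This shows that $I\cap\mathbb H_L=\{0\}$. With $t=|m|/L-1$, the weight in the last sum is $L^{2p+2}\,t(2+t)(1+t)^{2p}$. Hence (3.4) holds with $L$ in place of $R$, $a=1/(2p)$ and $K=18$. Lemma 3.3 yields

$$|X|+s(p+2)(4L+1)^{s-1}\ge(1+cp^{-2})N(L).$$

We insert (4.4), let $R\to\infty$, and then let $L\to\infty$. ∎

## 5 PERIODIC NEURAL NETWORKS

We return to the torus and consider the neural network case. Here no amount of smoothness is enough.

THEOREM 5.1. *Let $s\ge2$ and $r>0$. If $\phi(x)=A+B\sin(x+\vartheta_0)$ with $B\ne0$, then $n_\phi(R)=N(R)$. For every other real, continuous, $2\pi$-periodic function $\phi$, we have $\underline\rho(\phi)>1$.*

The proof separates the directions of the weights. In each direction, we use a quadratic form argument of the kind familiar from the theory of optimal subspaces for ellipsoids [10].

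*Proof.* For a sinusoid, one constant neuron and two neurons for each pair $\pm m$ with $0<|m|<R$ span $\mathbb H_R$.

Now let $V$ be spanned by $n$ neurons with a general $\phi$, and suppose that $E(V)\le R^{-r}$. Choose one vector from each pair $\pm w$ of primitive integer vectors, and let $H_w$ be the closed span of $\{e_{jw}:j\ne0\}$. These spaces and the constants form an orthogonal decomposition of $L^2$. Each nonconstant neuron, minus its mean, lies in exactly one $H_w$. Let $V_w$ be the span of the functions so obtained in $H_w$. Then $n\ge\sum_w\dim V_w$.

The space $H_w\ominus V_w$ is orthogonal to $V$, so $Q_R$ is nonnegative on it. It follows that

$$(5.1)\qquad \dim V_w\ge N_w:=\dim(H_w\cap\mathbb H_R),\qquad\text{where}\quad\sum_wN_w=N(R)-1.$$

If $|w|<R$, then $e_w$ is not orthogonal to $V$. Since $w$ is primitive, this means that $\hat\phi(1)\ne0$ and that some neuron $u$ has weight $\pm w$.

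Suppose that $\phi$ is not a sinusoid, so that $\hat\phi(k)\ne0$ for some $k\ge2$. For $k-1<\tau<k$, put

$$F(\tau):=\sum_{j\ne0}\frac{|\hat\phi(j)|^2}{1-(\tau/|j|)^{2r}}.$$

As $\tau$ increases to $k$, the finitely many negative terms remain bounded, while the term $j=k$ tends to $+\infty$. So $F>0$ on an interval $(k-\varepsilon,k)$ with $0<\varepsilon<1$.

Consider a primitive $w$ with $\tau:=R/|w|$ in this interval. Using the neuron $u$ found above, define

$$y:=\sum_{j\ne0}\frac{\hat u(jw)}{1-(\tau/|j|)^{2r}}\,e_{jw}\in H_w.$$

Then $Q_R(y)=\langle y,u\rangle=F(\tau)>0$. In particular, $y\notin H_w\ominus V_w$. For $g\in H_w\ominus V_w$, the sesquilinear form associated with $Q_R$ satisfies $Q_R(g,y)=\langle g,u\rangle=0$. Hence $Q_R$ is nonnegative on $(H_w\ominus V_w)+\mathbf Cy$. This subspace has codimension $\dim V_w-1$ in $H_w$, so $\dim V_w\ge N_w+1$.

Thus each primitive pair with $R/k<|w|<R/(k-\varepsilon)$ requires one neuron more than (5.1) counts. Primitive vectors have density $1/\zeta(s)$ in $\mathbf Z^s$, and therefore

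$$\underline\rho(\phi)\ge1+\frac{(k-\varepsilon)^{-s}-k^{-s}}{2\zeta(s)}>1.\qquad∎$$

## 6 CONCLUSIONS

Counting neurons up to a factor $1+o(1)$ distinguishes activation functions that have the same order of approximation. In two or more variables, a radial basis function with decreasing Fourier coefficients is asymptotically optimal exactly when the coefficients are rapidly varying. A periodic neural network with integer weights is asymptotically optimal exactly when its activation function is a sinusoid. Polyharmonic splines, spherical ReLU$^k$ networks and recovery from function values all lose a constant factor.

These results concern $L^2$ approximation with a hidden layer fixed for the whole class. We have not found the exact size of the loss for splines of order $\beta$, which lies between the orders $\beta^{-2}$ and $\beta^{-1}\log\beta$. Nor have we settled the case of ReLU$^k$ networks on a cube.
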